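\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\dto}{\xrightarrow{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Limit Theorem for\\ Four-Regime Segmented Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan and Chen (2024) gave the joint limit law of the least squares estimators in a regression model with four regimes, two splitting hyperplanes, fixed jumps and $\rho$-mixing data. The regression estimators are asymptotically normal, the centroid of the boundary estimators converges at rate $T$ to the centroid of the minimizers of a compound Poisson process, and the six components are asymptotically independent. We give a short self-contained proof that includes consistency and the rates. Its main tools are Chebyshev's inequality and one telescoping identity. Summable mixing coefficients and fourth moments replace geometric mixing and eighth moments. Three of the original hypotheses are amended: one boundary must not be able to imitate the other, a density bound must hold near each boundary and not only on it, and non-clustering must hold at small scales and also across the two boundaries. The cross condition is needed only for the joint limit of the two boundary estimators. Examples show what goes wrong without each amendment.
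\end{abstract}

\section{Introduction}

A segmented regression model divides the covariate space into a few regimes and fits a linear model in each. When the regression function jumps across the boundaries, the parameters fall into two groups. All $T$ observations inform the regression coefficients, which are estimated at rate $\sqrt T$. The boundaries are located by the few observations nearest to them, and are estimated at rate $T$.

For one scalar threshold, Chan \cite{chan} found the compound Poisson limit. Several thresholds were treated in \cite{liling}, and several scalar threshold variables in \cite{zlt}. Yu and Fan \cite{yufan} studied one splitting hyperplane and summarized the set of minimizers by its centroid. Kang et al.\ \cite{kang} obtained the limits of two other midpoints for independent data. Yan and Chen \cite{yc} allowed two hyperplanes, which may cross, and dependent data. Their main result, \cite[Theorem 3.3]{yc}, is the subject of this paper.

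The existing proofs draw on a good deal of machinery. Already for one hyperplane and independent data, the rate in \cite{kang} comes from a modulus bound for an empirical process. The proof of Yan and Chen, as described in their Section 3.2, combines a Poisson limit theorem for mixing sequences \cite{meyer}, a thinning theorem that they establish for the purpose, the asymptotic independence of sums and rare values \cite{hsing}, and epi-convergence in distribution \cite{knight}. General argmin theorems such as \cite{ferger} give only bounds on probabilities when the limiting minimizer is not unique, which is the case here.

We replace these tools by three elementary steps.

\emph{The rate.} The limiting intensity of observations near a boundary is homogeneous under scaling. A single finite family of lower brackets therefore serves every dyadic shell around the true boundary, and it serves the limit process too. Chebyshev's inequality then suffices, with no entropy bound or maximal inequality. This combines Wald's covering argument \cite{wald} with the geometric grid and the comparison at a common regression coefficient used by Chan \cite{chan}.

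\emph{The joint limit.} One recursion for a characteristic function gives the normal limit, both Poisson limits and all the independence statements. No blocking is used, and no limit theorem for dependent variables is quoted. The telescoping is of the kind used in Lindeberg's method for mixing sequences \cite{rio}.

\emph{The centroid.} With high probability the least squares set is exactly the cheapest cell of a finite arrangement of hyperplanes, and that cell is stable under perturbation. The idea of following the jump locations, and not only the criterion, appears in \cite{lan,seijo}. Uniqueness of the optimal sign pattern in the limit appears in \cite[Theorem 5.1]{kang}.

We obtain all the conclusions of \cite[Theorem 3.3]{yc}, but not under its hypotheses word for word. Some are weakened and three are amended; Remark \ref{rem:amend} lists the amendments. Some change is unavoidable: the printed hypotheses do not identify the parameter, and they allow the two boundary estimators to be perfectly dependent in the limit.

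Section 2 sets up the model. Section 3 states the assumptions and results, and Section 4 comments on their scope. Appendices A--C contain the complete proofs.

\section{Model setup}

We put $\sgn x=1$ for $x>0$ and $\sgn x=-1$ for $x\le0$, and write $\mu(g)=\int g\,d\mu$. The letters $c,C$ denote positive constants that may change from line to line. The probability space is complete, so the infima below are measurable.

The observations $W_t=(Y_t,X_t,Z_{1,t},Z_{2,t})$, $1\le t\le T$, are distributed as $W=(Y,X,Z_1,Z_2)$, with $X\in\R^p$, $Z_i\in\R^{d_i}$ and $d_i\ge2$. A subscript $t$ on a function of $W$ means evaluation at $W_t$. Let $Z=(Z_1,Z_2)$. For $\gamma=(\gamma_1,\gamma_2)$, the regimes $R_1(\gamma),\dots,R_4(\gamma)$ are the sets on which $(Z_1^\top\gamma_1,Z_2^\top\gamma_2)$ has signs $(+,+)$, $(-,+)$, $(-,-)$, $(+,-)$. The model is
\begin{equation}
Y_t=\sum_{k=1}^4X_t^\top\beta_{k0}\id\{Z_t\in R_k(\gamma_0)\}+\ep_t .
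\end{equation}
Let $q_i=Z_i^\top\gamma_{i0}$, and let $s_i^{(k)}$ be its sign on $R_k(\gamma_0)$. The set $\mathcal S(i)$ consists of the four ordered pairs $(k,h)$ of regimes that differ in the $i$th sign only. Such regimes are called adjacent.

The first coordinate of $\gamma_i$ is fixed at one. We write $\gamma_i=\gamma_{i0}+v_i$, where $v_i\in\R^{d_i-1}$ is added to the free coordinates. Interiors, volumes and centroids refer to those coordinates. Let $U_i$ be $Z_i$ without its first coordinate, and let $\pi_i$ be its law. Then $Z_i^\top\gamma_i=q_i+U_i^\top v_i$. For $v=(v_1,v_2)$ we use the norm $|v|=\max_i\|v_i\|_1$.

The parameter $\theta=(\gamma,\beta)$ ranges over a compact set $\Theta=\Gamma_1\times\Gamma_2\times\mathcal B^4$.

\begin{remark}\label{rem:stand}
Throughout, $\theta_0$ is interior to $\Theta$, each true regime has positive probability, and $\P(U_i^\top v_i\ne0)>0$ for $v_i\ne0$. These conventions are implicit in \cite[Theorem 3.3]{yc}. The first is the usual requirement for a normal limit. Without the second the limiting covariance is undefined. Without the third the limiting criterion is constant along lines, so its minimizers have no centroid.
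\end{remark}

\section{Estimation and asymptotic properties}

A least squares estimator (LSE) $\wh\theta=(\wh\gamma,\wh\beta)$ is a minimizer over $\Theta$ of
\[
Q_T(\theta)=\sum_{t=1}^Tm(W_t,\theta),\qquad
m(W,\theta)=\Big[Y-\sum_{k=1}^4X^\top\beta_k\id\{Z\in R_k(\gamma)\}\Big]^2 .
\]
Minimizers exist because the sample can be split in only finitely many ways. Let $\wh{\mathcal G}$ be the set of all their components $\wh\gamma$, and let $\wh\gamma^c=\int_{\wh{\mathcal G}}\gamma\,d\gamma\big/\int_{\wh{\mathcal G}}d\gamma$ be its centroid. A centroid is given an arbitrary value when this formula is undefined.

\subsection{Identification and consistency}

For $(k,h)\in\mathcal S(i)$ put $\delta_{kh}=\beta_{k0}-\beta_{h0}$ and
\[
\xi^{(k,h)}=\{(X^\top\delta_{kh})^2+2\ep X^\top\delta_{kh}\}\,\id\{Z\in R_k(\gamma_0)\cup R_h(\gamma_0)\}.
\]
This is the cost of moving an observation from its true regime $k$ to regime $h$. The assumptions are grouped as in \cite{yc}, and $i$ ranges over $\{1,2\}$.

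\begin{assumption}[temporal dependence]
(i) The sequence $\{W_t\}$ is strictly stationary and $\sum_{j\ge1}\rho(j)<\infty$. Here $\rho(j)$ is the supremum over $s$ of the maximal correlation between $\sigma(W_t:t\le s)$ and $\sigma(W_t:t\ge s+j)$.
(ii) $\E(\ep_t\mid W_1,\dots,W_{t-1},X_t,Z_t)=0$.
\end{assumption}

\begin{assumption}[identification]
(i) For every $\gamma_2\in\Gamma_2$, $\pi_1$-almost every $z$ and every $r>0$, the following holds conditionally on $U_1=z$: some value of $(\sgn q_2,\sgn Z_2^\top\gamma_2)$ occurs with positive probability on each of the events $\{0<q_1<r\}$ and $\{-r<q_1<0\}$.
(ii) For some $\lambda_0>0$ and all $\gamma,k,h$, the eigenvalues of $\E\{XX^\top\mid Z\in R_k(\gamma_0)\cap R_h(\gamma)\}$ are at least $\lambda_0$ whenever the conditioning event has positive probability.
(iii) $\delta_{kh}\ne0$ for adjacent $k,h$.
\end{assumption}

\begin{assumption}
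$\E Y^4+\E\|X\|^4<\infty$.
\end{assumption}

\begin{assumption}
Uniformly over $\gamma_i,\gamma_i'$ in a neighborhood of $\gamma_{i0}$,

(i) $\P(Z_1^\top\gamma_1<0<Z_1^\top\gamma_1',\ Z_2^\top\gamma_2<0<Z_2^\top\gamma_2')\le C\|\gamma_1-\gamma_1'\|\,\|\gamma_2-\gamma_2'\|$;

(ii) $\E(\|X\|^4+\ep^4\mid Z_i^\top\gamma_i=0)\le C$.
\end{assumption}

\begin{assumption}
(i) For each $j\ge1$ and $i,i'\in\{1,2\}$, $\P(|q_{i,1}|\le r,\ |q_{i',1+j}|\le r)=o(r)$ as $r\to0$.

(ii) Given $U_i=z$, the variable $q_i$ has a density $f_i(q\mid z)$ that is continuous and positive at $q=0$. It is at most $C$ for all $z$ and all $q$ in a fixed neighborhood of $0$.

(iii) For $(k,h)\in\mathcal S(i)$, the law of $\xi^{(k,h)}$ given $(q_i,U_i)=(q,z)$, restricted to the event $\{Z\in R_k(\gamma_0)\cup R_h(\gamma_0)\}$, has a density $f_i^{(k,h)}(y\mid q,z)$. For each $(y,z)$ it is continuous at $q=0$.

(iv) The support $\mathcal Z_i$ of $\pi_i$ is compact.
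\end{assumption}

The densities in Assumption 5(iii) are subprobability densities. For every $(q,z)$, the two with a given value of $s_i^{(k)}$ have total mass one. Conditioning on $Z_i^\top(\gamma_{i0}+v_i)=0$ has its usual meaning: one averages $\E(\cdot\mid q_i=-z^\top v_i,U_i=z)$ with weights proportional to $f_i(-z^\top v_i\mid z)\pi_i(dz)$.

Yan and Chen assume geometric decay in 1(i), eighth moments in 4(ii), and a quadratic bound uniform in $j$ in 5(i). Their conditions 2(ii), 3(ii), 4(i) and 4(ii) need not be imposed separately. They state 5(iii) without the restriction to the two regimes. The restriction has to be understood, because $\xi^{(k,h)}$ vanishes elsewhere.

\begin{remark}[the three amendments]\label{rem:amend}
(a) Assumption 2(i) says that a candidate second boundary cannot imitate the first. It holds, for example, if $q_1$ has a positive density near zero given $(U_1,Z_2)$. In its place \cite{yc} asks only that $Z_1$ and $Z_2$ have different laws, which does not identify $\theta_0$. Take $Z_1=(V,V',1)^\top$ and $Z_2=2Z_1$, with $V$ uniform on $(-2,2)$ and $V'$ an independent random sign. Let $\gamma_{10}=(1,1,0)^\top$ and $\gamma_{20}=(1,-1,0)^\top$. Exchanging $\gamma_{10}$ with $\gamma_{20}$, and $\beta_{20}$ with $\beta_{40}$, leaves the regression function unchanged.

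(b) The upper bound in 5(ii) is printed in \cite{yc} at $q=0$ only, whereas \cite{yufan} works with a bounded conditional density. Some local domination is needed to obtain the stated intensity. Let $U_i=(V,1)^\top$ with $V$ uniform on $(0,1)$. Given $V$, let $q_i$ be an equal mixture of the uniform laws on $(-1,1)$ and $(V,2V)$. Then $f_i(\cdot\mid U_i)$ is continuous at zero with value $1/4$, but $T\P(0<q_i\le1/T)\to1/4+(\log2)/2$.

(c) Condition 5(i) is printed in \cite{yc} for a single radius and for $i=i'$. For a single radius it always holds, so all small radii must be meant. We also add the case $i\ne i'$. Remark \ref{rem:lag} shows that the independence statement is false without it.
\end{remark}

\begin{proposition}\label{prop:id}
Under Assumptions 1--5, $\E m(W,\theta)>\E m(W,\theta_0)$ for all $\theta\in\Theta\setminus\{\theta_0\}$.
\end{proposition}

Assumption 2(i) is used nowhere else. In all three theorems below it may therefore be replaced by the conclusion of Proposition \ref{prop:id}, so amendment (a) excludes no identified model.

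\begin{theorem}\label{thm:cons}
Under Assumptions 1--5, $\sup\|\wh\theta-\theta_0\|\to0$ in probability, where the supremum is over all LSEs.
\end{theorem}

\subsection{Convergence rates and asymptotic distributions}

Let $\psi_k=X\ep\,\id\{Z\in R_k(\gamma_0)\}$ and
\[
S_{T,k}=T^{-1/2}\sum_{t=1}^T\psi_{k,t},\qquad
B_k=\E[XX^\top\id\{Z\in R_k(\gamma_0)\}],\qquad
\Sigma_k=B_k^{-1}\E(\psi_k\psi_k^\top)B_k^{-1}.
\]
The matrices $B_k$ are invertible by Assumption 2(ii).

\begin{theorem}\label{thm:rate}
Under Assumptions 1--5 there is a constant $C$ such that, for every $K\ge1$,
\begin{equation}\label{eq:rate}
\limsup_{T\to\infty}\P\Big(\sup_{\wh\gamma\in\wh{\mathcal G}}T|\wh\gamma-\gamma_0|>K\Big)\le C/K .
\end{equation}
Moreover, uniformly over the LSEs,
\begin{equation}\label{eq:beta}
\sqrt T(\wh\beta_k-\beta_{k0})=B_k^{-1}S_{T,k}+o_p(1),\qquad k=1,\dots,4.
\end{equation}
\end{theorem}

To describe the limit, let $N_1,N_2$ be independent Poisson processes with intensities
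\begin{equation}\label{eq:mu}
\mu_i(dx,dz,dy)=\sum_{(k,h)\in\mathcal S(i)}\id\{\sgn x=s_i^{(k)}\}\,f_i(0\mid z)\,f_i^{(k,h)}(y\mid0,z)\,dx\,\pi_i(dz)\,dy
\end{equation}
on $\R\times\mathcal Z_i\times\R$. Define
\begin{equation}\label{eq:D}
\chi(x,z,v_i)=\id\{\sgn(x+z^\top v_i)\ne\sgn x\},\qquad
D(v)=\sum_{i=1}^2\int y\,\chi(x,z,v_i)\,dN_i .
\end{equation}
Let $\mathcal G_D$ be the set of minimizers of $D$, and let $\gamma_D^c$ be its centroid.

\begin{remark}
This is the process in \cite[(3.4)]{yc}. There, for each $(k,h)\in\mathcal S(i)$, unit-rate arrival times receive the sign $s_i^{(k)}$ and independent marks $(z,y)$, and are then divided by $f_i(0\mid z)$. The mark $z$ has law $\pi_i$, and $y$ has the law of $\xi^{(k,h)}$ given $(q_i,U_i)=(0,z)$. By the marking and mapping theorems, the points with $y\ne0$ form a Poisson process whose intensity is the $(k,h)$ term of \eqref{eq:mu}. Their superposition is $N_i$. The display in \cite{yc} shows only crossings from the positive side, so its terms with $s_i^{(k)}=-1$ would vanish. The function $\chi$ includes the intended mirror image, as in the two-sided process of \cite{chan}.
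\end{remark}

\begin{theorem}[asymptotic distribution]\label{thm:main}
Under Assumptions 1--5, $\mathcal G_D$ is almost surely bounded, convex and of positive volume, and:

(i) $\sqrt T(\wh\beta_k-\beta_{k0})\dto N(0,\Sigma_k)$ for $k=1,\dots,4$, and $T(\wh\gamma^c-\gamma_0)\dto\gamma_D^c$;

(ii) the convergence is joint, and the limits of the four vectors $\sqrt T(\wh\beta_k-\beta_{k0})$ and the two vectors $T(\wh\gamma_i^c-\gamma_{i0})$ are mutually independent.

If Assumption 5(i) holds only for $i=i'$, these statements remain true when either one of the two boundary estimators is left out.
\end{theorem}

\begin{remark}\label{rem:lag}
The last sentence cannot be extended to both boundary estimators. Let all $V_t$ and $\ep_t$ be independent and uniform on $(-1,1)$, and take
\[
X_t=1,\quad\beta_{k0}=3k,\quad Z_{1,t}=(V_t,1)^\top,\quad Z_{2,t}=(2V_{t-1},1)^\top,\quad\gamma_{10}=\gamma_{20}=(1,0)^\top .
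\]
This $1$-dependent model satisfies the assumptions of \cite{yc}, and all of ours except 5(i) for $i\ne i'$. Moving an observation to an adjacent regime costs at least $3$. Hence by \eqref{eq:cell} below, with probability tending to one, $\wh{\mathcal G}$ consists of the $\gamma$ that split the sample as $\gamma_0$ does. The intercept of $\wh\gamma_1^c$ is then minus the midpoint of the gap around zero in $\{V_1,\dots,V_T\}$. That of $\wh\gamma_2^c$ is minus twice the corresponding midpoint for $\{V_0,\dots,V_{T-1}\}$. Therefore
\[
\P\{\wh\gamma_2^c-\gamma_{20}=2(\wh\gamma_1^c-\gamma_{10})\}\to1 .
\]
The limit of $T(\wh\gamma_1^c-\gamma_{10})$ is half the difference of two independent exponential variables. It is nondegenerate, so the two estimators are not asymptotically independent.
\end{remark}

\section{Discussion}

Mixing enters the proof twice, through the variance bound \eqref{eq:var} and the covariance bound \eqref{eq:cov}. Non-clustering enters once, at fixed lags, in \eqref{eq:lag}. This is why summable coefficients suffice, and why the dependence leaves no trace in the limit. Remark \ref{rem:lag} shows that the cross condition should be checked when the splitting variables are lags of one series.

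Theorems \ref{thm:cons} and \ref{thm:rate} are proved here as steps towards Theorem \ref{thm:main}, under all five assumptions; \cite{yc} states their counterparts under fewer. We do not treat the computation, bootstrap or model selection results of that paper.

\appendix
\section{Proofs of identification and consistency}

Put $F=\|X\|^2+\ep^2$. Assumption 3 gives $\E F^2<\infty$, and $0\le m(W,\theta)\le CF$ because $\mathcal B$ is bounded. For square integrable $g$, Assumption 1(i) gives
\begin{equation}\label{eq:var}
\Var\sum_{t=1}^Tg(W_t)\le T\Big\{1+2\sum_{j\ge1}\rho(j)\Big\}\E g(W)^2 .
\end{equation}
In particular the weak law of large numbers holds for such $g$.

\begin{proof}[Proof of Proposition \ref{prop:id}]
Since $\E(\ep\mid X,Z)=0$, Assumption 2(ii) gives
\begin{equation}\label{eq:risk}
\E m(W,\theta)-\E m(W,\theta_0)\ge\lambda_0\sum_{k,h}\|\beta_h-\beta_{k0}\|^2\,\P\{Z\in R_k(\gamma_0)\cap R_h(\gamma)\}.
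\end{equation}
Suppose the right side vanishes at $\theta=(\gamma_0+v,\beta)$. By Assumption 2(iii), no $R_h(\gamma)$ then meets each of two adjacent true regimes with positive probability.

If $v_1\ne0$, then $z^\top v_1\ne0$ on a set of positive $\pi_1$-measure. Given such a value $U_1=z$, the sign of $Z_1^\top\gamma_1$ is constant on $\{|q_1|<|z^\top v_1|\}$. By Assumption 2(i), some $R_h(\gamma)$ meets two adjacent true regimes with positive conditional probability. There are finitely many choices of these regimes, so one choice works for a set of $z$ of positive measure. This is a contradiction, so $v_1=0$.

The same argument gives $v_2=0$ once we check 2(i) with the indices exchanged and $\gamma_1=\gamma_{10}$. For each $z$, some $(k,h)\in\mathcal S(2)$ has $\int f_2^{(k,h)}(y\mid0,z)\,dy>0$. By Fatou's lemma and Assumption 5(ii)--(iii), $f_2(q\mid z)\int f_2^{(k,h)}(y\mid q,z)\,dy>0$ for all small $|q|$. Since $\sgn q_1$ is constant on $R_k(\gamma_0)\cup R_h(\gamma_0)$, this is the required property. Thus $\gamma=\gamma_0$, and \eqref{eq:risk} forces $\beta=\beta_0$.
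\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
This is Wald's argument. As $q_i$ has a conditional density, $\P(Z_i^\top\gamma_i=0)=0$ for each $\gamma_i$. So $m(W,\cdot)$ is almost surely continuous at each fixed $\theta$. By dominated convergence, each $\theta\ne\theta_0$ has a neighborhood $O$ in $\Theta$ with $\E\inf_Om(W,\cdot)>\E m(W,\theta_0)$. For $\eta>0$, finitely many such neighborhoods cover $\{\theta\in\Theta:\|\theta-\theta_0\|\ge\eta\}$. By the law of large numbers, $\inf_OQ_T>Q_T(\theta_0)$ for all of them with probability tending to one.
\end{proof}

\section{Proof of the convergence rates}

Let $\xi_i=\xi^{(k,h)}$, where $k$ is the true regime of $Z$ and $(k,h)\in\mathcal S(i)$. This is the cost of moving $W$ across boundary $i$, and $|\xi_i|\le CF$. Put
\[
A_i(r)=\id\{|q_i|\le r\|U_i\|_\infty\},\qquad I(r)=\max\{A_1(r),A_2(r)\}.
\]
If $|v|\le r$, only observations with $A_i(r)=1$ can change their $i$th sign between $\gamma_0$ and $\gamma_0+v$. For $|v|\le r$ and $\beta\in\mathcal B^4$ we have
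\begin{multline}\label{eq:key}
\Big|m(W,\gamma_0+v,\beta)-m(W,\gamma_0,\beta)-\sum_i\xi_i\chi(q_i,U_i,v_i)\Big|\\
\le C_0F\{\|\beta-\beta_0\|I(r)+A_1(r)A_2(r)\}
\end{multline}
for a constant $C_0$. Indeed, the left side is zero if no sign changes. If only sign $i$ changes, the difference of the two losses equals $\xi_i$ at $\beta_0$ and is Lipschitz in $\beta$ with constant $CF$. If both signs change, every term is at most $CF$ in absolute value.

\begin{lemma}\label{lem:local}
The following hold as $r\downarrow0$.

(a) $\E\{(1+F^2)A_i(r)\}=O(r)$, $\E\{A_1(r)A_2(r)\}=O(r^2)$ and $\E\{FA_1(r)A_2(r)\}=O(r^{3/2})$.

(b) If $g$ is measurable and $|g(x,z,y)|\le C(1+|y|)\id\{|x|\le L\|z\|_\infty\}$ for some $L$, then $\mu_i(|g|^2)<\infty$ and $r^{-1}\E g(q_i/r,U_i,\xi_i)\to\mu_i(g)$.

\noindent Furthermore, (c) $\int y\,\chi(x,z,v_i)\,d\mu_i>0$ for every $v_i\ne0$.
\end{lemma}

\begin{proof}
(a) We have $A_i(r)=1$ exactly when $|q_i|\le r|U_{ij}|$ for some coordinate $U_{ij}$ of $U_i$. The substitution $q=-sz_j$ gives
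\begin{multline*}
\E[(1+F^2)\id\{|q_i|\le r|U_{ij}|\}]\\
=\int_{-r}^r\!\int|z_j|\,\E(1+F^2\mid q_i=-sz_j,U_i=z)\,f_i(-sz_j\mid z)\,\pi_i(dz)\,ds .
\end{multline*}
Let $e_j$ be the $j$th unit vector. By Assumption 5(ii) and (iv), the inner integral is at most $C\,\E\{1+F^2\mid Z_i^\top(\gamma_{i0}+se_j)=0\}$, which is bounded by 4(ii). Next, up to a null set, $|q_i|\le r|U_{ij}|$ means that $Z_i^\top(\gamma_{i0}\pm re_j)$ have opposite strict signs. So 4(i) gives the second bound. The third follows by Cauchy--Schwarz.

(b) The law of $(q_i/r,U_i,\xi_i)$, divided by $r$, is given by \eqref{eq:mu} with the argument $0$ replaced by $rx$ in both densities. Its density converges pointwise to that of $\mu_i$. On the window $\{|x|\le L\|z\|_\infty\}$, its mass $\iint f_i(rx\mid z)\,dx\,\pi_i(dz)$ converges to that of $\mu_i$ by bounded convergence. Scheff\'e's lemma gives convergence in total variation on the window. By (a), the integrals of $y^2$ over the window stay bounded. Fatou's lemma and uniform integrability now give the two claims.

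(c) Apply \eqref{eq:risk} with $\beta=\beta_0$, moving only boundary $i$, by $rv_i$. This gives
\[
\E\{\xi_i\chi(q_i/r,U_i,v_i)\}\ge c\,\E\chi(q_i/r,U_i,v_i).
\]
Divide by $r$ and use (b). The right side tends to $c\,\E\{f_i(0\mid U_i)|U_i^\top v_i|\}$, which is positive.
\end{proof}

The next lemma localizes the sample criterion and its limit by the same argument.

\begin{lemma}\label{lem:shell}
There are $\eta,C>0$ such that, for all $K\ge1$ and all $T$, each of the following events has probability at least $1-C/K$:
\begin{gather}
Q_T(\gamma_0+v,\beta)>Q_T(\gamma_0,\beta)\quad\text{whenever }K/T\le|v|\le\eta\text{ and }\|\beta-\beta_0\|\le\eta;\label{eq:shellT}\\
D(v)>0\quad\text{whenever }|v|\ge K.\label{eq:shellD}
\end{gather}
\end{lemma}

\begin{proof}
For $v^*$ in the compact shell $\{1\le|v|\le2\}$ and $0<\tau\le1$, put
\[
\ell_i(x,z,y)=y\,\chi(x,z,v_i^*)-|y|\,\id\{|x+z^\top v_i^*|\le\tau\|z\|_\infty\}.
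\]
Then $\ell_i\le y\,\chi(x,z,v_i)$ whenever $|v-v^*|<\tau$, and $|\ell_i|\le2|y|\id\{|x|\le3\|z\|_\infty\}$. The set $\{x+z^\top v_i^*=0\}$ is $\mu_i$-null. So Lemma \ref{lem:local}(c) and dominated convergence give $\sum_i\mu_i(\ell_i)>0$ for small $\tau$. Cover the shell by finitely many such balls, with brackets $\ell_i^{(1)},\dots,\ell_i^{(n)}$, and choose $c>0$ with $\sum_i\mu_i(\ell_i^{(j)})\ge2c$ for all $j$.

These brackets work at every scale, because $\chi(x,z,v_i)=\chi(x/r,z,v_i/r)$. Suppose that $r\le|v|\le2r$, that $v/r$ lies in the $j$th ball, and that $\|\beta-\beta_0\|\le\eta$. By \eqref{eq:key}, $m(W,\gamma_0+v,\beta)-m(W,\gamma_0,\beta)$ is at least
\[
L_{j,r}(W)=\sum_i\ell_i^{(j)}(q_i/r,U_i,\xi_i)-C_0F\{\eta I(2r)+A_1(2r)A_2(2r)\}.
\]
By Lemma \ref{lem:local}, $\E L_{j,r}\ge r\{2c-o(1)-C\eta-Cr^{1/2}\}$. Fix $\eta$ so small that $\E L_{j,r}\ge cr$ and $\E L_{j,r}^2\le Cr$ for all $j$ and all $r\le\eta$. Chebyshev's inequality and \eqref{eq:var} give
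\[
\P\Big\{\sum_{t=1}^TL_{j,r}(W_t)\le0\Big\}\le\frac{C}{Tr}.
\]
Summing over $j\le n$ and over the scales $r=2^\nu K/T\le\eta$, $\nu=0,1,\dots$, proves the claim for \eqref{eq:shellT}.

For $v/r$ in the $j$th ball we also have $D(v)\ge\sum_i\int\ell_i^{(j)}(x/r,z,y)\,dN_i$. The density in \eqref{eq:mu} depends on $x$ only through its sign. Hence, for every $r>0$, this lower bound has mean $r\sum_i\mu_i(\ell_i^{(j)})\ge2cr$ and variance $r\sum_i\mu_i(|\ell_i^{(j)}|^2)\le Cr$. Apply Chebyshev's inequality and sum over $j$ and $r=2^\nu K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Every LSE satisfies $Q_T(\wh\gamma,\wh\beta)\le Q_T(\gamma_0,\wh\beta)$. So Theorem \ref{thm:cons} and \eqref{eq:shellT} give \eqref{eq:rate}. With probability tending to one every $\wh\beta$ is interior, and then
\[
\sum_tX_t(Y_t-X_t^\top\wh\beta_k)\id\{Z_t\in R_k(\wh\gamma)\}=0 .
\]
If $|\wh\gamma-\gamma_0|\le K/T$, replacing $\wh\gamma$ by $\gamma_0$ changes this sum by at most $C\sum_tF_tI_t(K/T)$. That quantity has bounded mean by Lemma \ref{lem:local}(a). As $K$ is arbitrary, the law of large numbers gives
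\[
\{B_k+o_p(1)\}\sqrt T(\wh\beta_k-\beta_{k0})=S_{T,k}+O_p(T^{-1/2}).
\]
Since $S_{T,k}=O_p(1)$ by \eqref{eq:var}, we obtain \eqref{eq:beta}.
\end{proof}

\section{Proof of the asymptotic distribution}

Fix $K\ge1$. On the compact space
\[
\mathcal E_i=\{(x,z,y):z\in\mathcal Z_i,\ |x|\le K\|z\|_\infty,\ y\in[-\infty,\infty]\},
\]
let $N_{T,i}$ be the point measure formed by those $(Tq_{i,t},U_{i,t},\xi_{i,t})$, $t\le T$, that lie in $\mathcal E_i$. Let $N_i^K$ be the restriction of $N_i$ to $\mathcal E_i$.

We use the following textbook facts; see \cite[Chapter 3]{resnick}. Finite point measures on a compact metric space form a Polish space under weak convergence. A sequence converges exactly when the number of points is eventually constant and the points converge after relabeling. In particular, the measures with at most $n$ points form a compact set. The joint law of a random vector and such random measures is determined by the joint characteristic functions of the vector and the integrals of continuous functions. A Poisson process $N$ with finite intensity $\mu$ satisfies $\E e^{\iota N(g)}=\exp\mu(e^{\iota g}-1)$, where $\iota=\sqrt{-1}$.

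Let $S_T=(S_{T,k})_{k\le4}$ and $\psi=(\psi_k)_{k\le4}$, and let $G\sim N(0,\E\psi\psi^\top)$ be independent of $(N_1,N_2)$. The four blocks $G_k$ are independent because the regimes are disjoint.

\begin{lemma}\label{lem:joint}
$(S_T,N_{T,1},N_{T,2})\dto(G,N_1^K,N_2^K)$. If Assumption 5(i) holds only for $i=i'$, then $(S_T,N_{T,i})\dto(G,N_i^K)$ for each $i$.
\end{lemma}

\begin{proof}
The sequence is tight, since $\E\|S_T\|^2$ and $\E N_{T,i}(\mathcal E_i)$ are bounded. Fix $b\in\R^{4p}$ and real continuous functions $g_i$ on $\mathcal E_i$, extended by zero. Write $I_t=I_t(K/T)$ and
\begin{gather*}
\zeta_t=b^\top\psi(W_t),\qquad h_t=\exp\Big\{\iota\sum_ig_i(Tq_{i,t},U_{i,t},\xi_{i,t})\Big\}-1,\\
1+w_t=e^{\iota\zeta_t/\sqrt T}(1+h_t),\qquad\Pi_t=\prod_{s\le t}(1+w_s),\qquad\Pi_0=1 .
\end{gather*}
Then $|\Pi_t|=1$ and $|h_t|\le2I_t$. It suffices to show that $\E\Pi_T\to e^\lambda$, where
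\[
\lambda=-\tfrac12\E\zeta_1^2+\sum_i\mu_i(e^{\iota g_i}-1).
\]

\emph{Moments of one and two factors.} Remove the martingale difference from $w_t$ by putting
\[
u_t=w_t-\iota\zeta_t/\sqrt T=a_t+e^{\iota\zeta_t/\sqrt T}h_t,\qquad a_t=e^{\iota\zeta_t/\sqrt T}-1-\iota\zeta_t/\sqrt T .
\]
We have $|a_t|\le\min\{\zeta_t^2/(2T),\,2|\zeta_t|/\sqrt T\}$. Dominated convergence gives $T\E a_1\to-\frac12\E\zeta_1^2$ and $T\E|a_1|^2\to0$. By Lemma \ref{lem:local}(a), $\E I_1=O(1/T)$, and an observation is near both boundaries with probability $O(T^{-2})$. So part (b) of that lemma gives $T\E h_1\to\sum_i\mu_i(e^{\iota g_i}-1)$. For each fixed $j\ge0$,
\[
\sqrt T\,\E(|\zeta_1|I_{1+j})\le(T\E I_1)^{1/2}\{\E(\zeta_1^2I_{1+j})\}^{1/2}\to0,
\]
because $\zeta_1^2$ is integrable and $\E I_{1+j}\to0$. Note also that $|w_t|\le|\zeta_t|/\sqrt T+2I_t$ and $|u_t|\le|a_t|+2I_t$. With $\|\cdot\|_{L^2}$ the norm in $L^2(\P)$, it follows that
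\begin{equation}\label{eq:one}
T\E u_1\to\lambda,\qquad\E|u_1|=O(T^{-1}),\qquad\|w_1\|_{L^2}+\|u_1\|_{L^2}=O(T^{-1/2}).
\end{equation}
For each fixed $j\ge1$, Assumption 5(i) and (iv) give $T\E(I_1I_{1+j})\to0$, so
\begin{equation}\label{eq:lag}
T\E|w_1u_{1+j}|\le T\|w_1\|_{L^2}\|a_1\|_{L^2}+2\sqrt T\,\E(|\zeta_1|I_{1+j})+4T\E(I_1I_{1+j})\to0 .
\end{equation}

\emph{The recursion.} Assumption 1(ii) gives $\E(\Pi_{t-1}\zeta_t)=0$. Hence
\[
\E\Pi_t=(1+\E u_1)\E\Pi_{t-1}+\kappa_t,\qquad\kappa_t=\E\{\Pi_{t-1}(u_t-\E u_1)\}.
\]
The telescoping identity $\Pi_{t-1}=1+\sum_{s<t}\Pi_{s-1}w_s$ yields
\[
\kappa_t=\sum_{s<t}\E\{\Pi_{s-1}w_s(u_t-\E u_1)\}.
\]
Consider the term with $t-s=j$. The definition of $\rho(j)$, applied to real and imaginary parts, bounds it by $4\rho(j)\|w_1\|_{L^2}\|u_1\|_{L^2}$. It is also bounded by $\E|w_1u_{1+j}|+\E|w_1|\,\E|u_1|$. Thus
\begin{equation}\label{eq:cov}
T\max_{t\le T}|\kappa_t|\le\sum_{j\ge1}\min\big\{C\rho(j),\ T\E|w_1u_{1+j}|+CT^{-1/2}\big\}\to0
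\end{equation}
by \eqref{eq:one}, \eqref{eq:lag} and dominated convergence for series. Finally $|1+\E u_1|=|\E(1+w_1)|\le1$, so the recursion gives
\[
|\E\Pi_T-(1+\E u_1)^T|\le\sum_{t\le T}|\kappa_t|\to0 .
\]
Since $(1+\E u_1)^T\to e^\lambda$, the first claim follows. For the second, take the other test function to be zero and use $A_{i,t}(K/T)$ in place of $I_t$.
\end{proof}

We now pass from the points to the centroid. Take a point measure $N$ on $\mathcal E_i$ with points $(x_l,z_l,y_l)$, $l\le n$, and finite marks $y_l$. Let $\mathcal V=\{v_i:\|v_i\|_1\le K\}$. Each sign pattern $s\in\{-1,1\}^n$ defines a convex, possibly empty, \emph{cell}
\[
\{v_i\in\mathcal V:\sgn(x_l+z_l^\top v_i)=s_l\text{ for all }l\}.
\]
On this cell $\int y\,\chi(x,z,v_i)\,dN$ equals the \emph{cost} $\sum_ly_l\id\{s_l\ne\sgn x_l\}$. Let $\mathcal P(N)$ be the cheapest nonempty cell and $\mathsf c(N)$ its centroid. Let $\Delta(N)$ be the difference between the two smallest costs of nonempty cells, with $\Delta(N)=1$ if there is only one such cell. In case of a tie or an infinite mark, set $\Delta(N)=0$ and $\mathsf c(N)=0$.

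\begin{lemma}\label{lem:cell}
Almost surely, $\Delta(N_i^K)>0$, the cell $\mathcal P(N_i^K)$ has positive volume, and $\mathsf c$ and $\Delta$ are continuous at $N_i^K$.
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Given $n\ge1$ and the $z_l$, the variables $(x_l,y_l)_{l\le n}$ have a joint Lebesgue density. So almost surely no $x_l$ is zero and the $2^n$ costs are distinct. For each pattern $s$ consider the continuous function
\[
\phi_s(x,z)=\max_{v_i\in\mathcal V}\ \min_{l\le n}\ s_l(x_l+z_l^\top v_i).
\]
It satisfies $\phi_s(x+\tau s,z)=\phi_s(x,z)+\tau$. Its zero set in $x$ therefore meets each line of direction $s$ once, and is null by Fubini's theorem. Thus almost surely $\phi_s\ne0$ for all $s$. If $\phi_s<0$ the cell is empty. If $\phi_s>0$ it contains a nonempty relatively open subset of $\mathcal V$, and so has positive volume.

All these strict inequalities survive a small perturbation of the points. Hence the list of nonempty cells and the cheapest pattern are locally constant, and $\Delta$ is continuous. When the points converge, the indicator of the cheapest cell converges outside the null set $\bigcup_l\{v_i:x_l+z_l^\top v_i=0\}$. Bounded convergence gives the continuity of $\mathsf c$.
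\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $D_T(v)=\sum_i\int y\,\chi(x,z,v_i)\,dN_{T,i}$. Sum \eqref{eq:key} over $t$, with $r=K/T$. For every LSE and all $|v|\le K$,
\[
|Q_T(\gamma_0+v/T,\wh\beta)-Q_T(\gamma_0,\wh\beta)-D_T(v)|\le\omega_T,
\]
where, by Theorem \ref{thm:cons} and Lemma \ref{lem:local}(a),
\[
\omega_T=C_0\sum_tF_t\big\{\sup\|\wh\beta-\beta_0\|\,I_t(K/T)+A_{1,t}(K/T)A_{2,t}(K/T)\big\}=o_p(1).
\]
Lemmas \ref{lem:joint} and \ref{lem:cell} give $\Delta(N_{T,i})\dto\Delta(N_i^K)>0$ for each $i$. So $2\omega_T<\min_i\Delta(N_{T,i})$ with probability tending to one.

Suppose that this inequality holds, and that every LSE has $\wh v=T(\wh\gamma-\gamma_0)$ in the ball $\{|v|\le K\}$. For large $T$ the whole ball is admissible, because $\gamma_0$ is interior. Each $\wh v$ then minimizes $D_T$ over the ball to within $2\omega_T$, which forces $\wh v_i\in\mathcal P(N_{T,i})$ for both $i$. Conversely, all points in the product of these two cells split the sample in the same way, so they all give LSEs. By \eqref{eq:rate}, with probability at least $1-C/K-o(1)$,
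\begin{equation}\label{eq:cell}
T(\wh{\mathcal G}-\gamma_0)=\mathcal P(N_{T,1})\times\mathcal P(N_{T,2}),\qquad
T(\wh\gamma_i^c-\gamma_{i0})=\mathsf c(N_{T,i}).
\end{equation}
Here $C$ does not depend on $K$, and Assumption 5(i) has been used only for $i=i'$.

Since $D(0)=0$, \eqref{eq:shellD} and Lemma \ref{lem:cell} show that, with probability at least $1-C/K$,
\begin{equation}\label{eq:cellD}
\mathcal G_D=\mathcal P(N_1^K)\times\mathcal P(N_2^K),\qquad\gamma_D^c=\big(\mathsf c(N_1^K),\mathsf c(N_2^K)\big).
\end{equation}
As $K$ is arbitrary, $\mathcal G_D$ is almost surely bounded, convex and of positive volume. It is the product of the sets of minimizers of the two terms in \eqref{eq:D}, so the $i$th component of $\gamma_D^c$ is a function of $N_i$ alone.

By \eqref{eq:beta}, Lemmas \ref{lem:joint} and \ref{lem:cell}, and the continuous mapping theorem,
\[
\big(\sqrt T(\wh\beta-\beta_0),\mathsf c(N_{T,1}),\mathsf c(N_{T,2})\big)\dto\big((B_k^{-1}G_k)_{k\le4},\mathsf c(N_1^K),\mathsf c(N_2^K)\big).
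\]
Together with \eqref{eq:cell} and \eqref{eq:cellD}, this gives, for every continuous $\Phi$ with $|\Phi|\le1$,
\[
\limsup_{T\to\infty}\Big|\E\Phi\big(\sqrt T(\wh\beta-\beta_0),T(\wh\gamma^c-\gamma_0)\big)-\E\Phi\big((B_k^{-1}G_k)_{k\le4},\gamma_D^c\big)\Big|\le C/K .
\]
Let $K\to\infty$. Since $B_k^{-1}G_k\sim N(0,\Sigma_k)$ and $G_1,\dots,G_4,N_1,N_2$ are independent, (i) and (ii) follow. For the last assertion, omit one boundary component from the last two displays and use the second claim of Lemma \ref{lem:joint}.
\end{proof}

\end{document}
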